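# Limited-angle CT reconstruction: an exponential gap between $L_1/L_2$ and total variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we prove that minimizing $L_1/L_2$ on the gradient under a box constraint can overcome the exponential ill-posedness of limited-angle computed tomography (CT) in cases where total variation (TV) cannot. We consider high-contrast piecewise constant objects whose edges are smooth or have blunt corners. At noise level $\delta$, the $L_1/L_2$ model has error $O(\delta^{1/5})$ from $O(\log(1/\delta))$ views in an arbitrarily narrow range around a grid axis, even if every edge is invisible. On the other hand, suppose that the object has a corner hidden from the rays and that the range is narrow. Then the worst-case error of TV is at least a constant times $\max\{m^{-6},\log^{-4}(m/\delta)\}$, for every choice of $m$ views and every regularization parameter. This bound covers isotropic, anisotropic and directional TV, with or without the box. Both results apply to a regular polygon with sufficiently many sides.

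## 1. Introduction

In many applications of x-ray computed tomography (CT), such as breast tomosynthesis, the object can be scanned only over a narrow range of angles. The resulting linear problem is exponentially ill-conditioned [4, 8]. Moreover, an edge to which no measured ray is tangent leaves no singularity in the data, and is therefore called invisible [10]. Only prior information can restore such edges.

The standard prior is the total variation (TV) [12], in its isotropic [14], anisotropic [3] or directional [20] form. Its convergence theory relies on a source condition [2, 6]. Recovery guarantees are known for measurements with a restricted isometry property [9], and for images with axis-parallel edges observed at low frequencies [5]. For the Radon transform, Alberti et al. [1] proved recovery of wavelet-sparse images from random angles in the full range. These results do not give a rate for a narrow range.

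Nonconvex priors, such as the Potts model [16], often do better in experiments. Following Rahimi et al. [11], Wang, Tao, Nagy and Lou [18] minimized the ratio $L_1/L_2$ of the gradient under a box constraint. They observed large improvements over TV in limited-angle CT, and proved that their algorithm has a subsequence converging to a critical point. The recovery theory for $L_1/L_2$ concerns sparse vectors [11, 19]. To our knowledge, the published evidence for its advantage over TV on the gradient is empirical [17, 18].

We show that this advantage is a property of the model, and that it can be exponentially large. Our contributions are the following.

1. We prove a Hölder error bound for the $L_1/L_2$-box model of [18], uniformly in the grid size, using logarithmically many views in an arbitrarily narrow range. If the range may shrink with the noise, a fixed number of views suffices.
2. We prove that one hidden corner limits TV to a logarithmic rate in the noise and a polynomial rate in the number of views.
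3. We give objects covered by both results. For them, the requirements for a guaranteed error $\varepsilon$ are as follows, where $b>0$ depends on the object.

| | number of views $m$ | noise level $\delta$ |
|---|---|---|
| $L_1/L_2$-box (sufficient) | $O(\log(1/\varepsilon))$ | $\delta\le b\varepsilon^{5}$ |
| TV (necessary) | $m\ge b\varepsilon^{-1/6}$ | $\delta\le m\exp(-b\varepsilon^{-1/4})$ |

The reason for the gap is that blurring an edge never increases TV, and at a hidden corner a nearly invisible blur decreases it. The ratio charges a first-order price for blur.

Three classical ideas enter the proofs. We linearize the ratio by the quadratic transform of fractional programming [13]. We test against polynomials with prescribed sign changes, as in Markov's moment problem [7]. We annihilate finitely many projections by a product of one-directional operators, as in the usual nonuniqueness constructions [8, 15].

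Section 2 fixes the notation and the two models, and Section 3 states the results. We analyze $L_1/L_2$ in Section 4 and TV in Section 5. Section 6 concludes, and the lemmas are proved in the Appendix.

## 2. Preliminaries

Divide $\Omega=(0,1)^2$ into square pixels of side $h$. An *image* is a function that is constant on each pixel. Its gradient $\nabla v=(\nabla_xv,\nabla_yv)$ consists of the forward differences, with differences across $\partial\Omega$ set to zero. We normalize the box to $[0,1]$ and write $\mathcal B$ for the set of images with values in it. For a function $w$ on $\Omega$, extended by zero, the projection with slope $\tau$ is
$$R_\tau w(t)=\int w(t+\tau y,y)\,dy .$$
Let $A_\tau w$ be obtained by averaging $R_\tau w$ over detector cells of length $h$. For a set $\Theta\subset[-1,1]$ of $m$ slopes, put $A=(A_\tau)_{\tau\in\Theta}$ and $\|f\|^2=\sum_{\tau\in\Theta}\|f_\tau\|_{L^2}^2$.

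The object $u$ is a function on $\Omega$ that does not depend on the grid, and $u_h$ is the image of its values at the pixel centers. The data satisfy
$$\|f-Au\|\le\delta,\qquad 0<\delta\le 1/2. \tag{2.1}$$

### 2.1. Total variation

For a norm $\psi$ on $\mathbb R^2$, the TV model is
$$\min_v\ J_h(v)+\lambda\|Av-f\|^2,\qquad J_h(v)=h\sum_{\rm pixels}\psi(\nabla v), \tag{2.2}$$
over all images or over $\mathcal B$. The Euclidean, $\ell^1$ and weighted $\ell^1$ norms give isotropic, anisotropic and directional TV. The continuous counterpart of $J_h$ is $J(g)=\int\psi(Dg)$.

### 2.2. $L_1/L_2$ on the gradient

Up to a rescaling of $\lambda$, the $L_1/L_2$-box model [18] minimizes
$$\mathcal L(v)=\sqrt h\,\frac{\|\nabla v\|_1}{\|\nabla v\|_2}+\lambda\|Av-f\|^2 \tag{2.3}$$
over nonconstant $v\in\mathcal B$. Here $\|\nabla v\|_1=\|\nabla_xv\|_1+\|\nabla_yv\|_1$. Set
$$T(v)=h\|\nabla v\|_1,\qquad Q(v)=h\|\nabla v\|_2^2,\qquad F=T^2/Q .$$
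The first term of (2.3) is $\sqrt{F(v)}$. On $\mathcal B$ we have $Q\le T$, and hence $T\le F$.

## 3. The main results

We make three assumptions on the object.

- **A1:** The function $u:\Omega\to[0,1]$ is constant on each component of $\Omega\setminus\Gamma$, where $\Gamma$ is a nonempty finite union of disjoint Jordan curves $\Gamma_i\subset\Omega$. Across $\Gamma_i$, it jumps between $p_i$ and $q_i$, with $a_i=|p_i-q_i|>0$. Each $\Gamma_i$ is a finite union of arcs along which both coordinates are strictly monotone.

Let $P_i=\int_{\Gamma_i}(|dx|+|dy|)$, $T(u)=\sum a_iP_i$ and $Q(u)=\sum a_i^2P_i$. A *tip* is a point where $x$ or $y$ has a local extremum along $\Gamma$. We call it a side tip in the first case and a top tip in the second.

- **A2:** $s:=T(u)/Q(u)<2$. In other words, the TV-weighted mean jump exceeds half the width of the box.
- **A3:** In coordinates centered at a top tip, $\Gamma$ is locally a graph $y=\gamma(x)$ over a neighborhood of $0$, with $|\gamma(x)|\le\kappa|x|$. The same holds at side tips, with $x$ and $y$ exchanged.

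The constant $\kappa\in(0,1/4]$ is fixed in Section 4. It depends only on $s$, $\min a_i$ and the number of tips.

*Remark.* Regular $C^1$ curves with finitely many axis-parallel tangents satisfy the conditions on $\Gamma$ for every $\kappa$. Blunt corners are allowed at the tips, and no smoothness is required elsewhere. Since A2 concerns an average, individual edges may have low contrast.

We say that $\Theta$ *$n$-resolves the scale* $\theta$ if it contains $n+1$ slopes in $[-\theta,\theta]$ at mutual distances at least $\theta/(2n)$. For example, the set
$$\{j\alpha2^{-l}/n:\ 0\le j\le n,\ 0\le l\le\lceil2\log_2(1/\delta)\rceil\}\subset[0,\alpha] \tag{3.1}$$
has $O(n\log(1/\delta))$ elements and $n$-resolves all scales in $[\delta^2,\alpha]$. Sufficiently many equispaced views in the same range also resolve these scales.

**Theorem 3.1** (stability of $L_1/L_2$-box). *Under A1–A3, there is an integer $n=n(u)$ with the following property. Let $0<\alpha\le1$, let $f$ satisfy (2.1), and take $h\le\delta^2/m$ and $\lambda=\delta^{-3/2}$. Let $v\in\mathcal B$ be any nonconstant image with $\mathcal L(v)\le\mathcal L(u_h)+\sqrt\delta$.*

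*(i) If $\Theta$ $n$-resolves all scales in $[\delta^2,\alpha]$, then $\|v-u\|_{L^1}\le B\delta^{1/5}$.*

*(ii) If $\Theta$ $n$-resolves one scale $\theta\le1$ and $\delta\le\theta^n$, then $\|v-u\|_{L^1}\le B\theta^{1/10}$.*

*The constant $B$ depends only on $u$ and $\alpha$.*

When these bounds are small, they keep the sublevel set away from the constant images. A global minimizer of (2.3) then exists and obeys the same bounds.

For TV we need a corner.

- **A4:** The curves are piecewise $C^2$ without cusps. Near some side tip, $\Gamma$ consists of two nonvertical segments, and both adjacent values of $u$ lie in $(0,1)$. The norm $\psi$ is differentiable at the two inward normals of this corner, and its gradients there are different.

Under A1 and A3, the condition on $\psi$ holds for every weighted $\ell^p$ norm with $1\le p<\infty$.

**Theorem 3.2** (instability of TV). *Under A1 and A4, there are $\alpha_0,b>0$, depending only on $u$ and $\psi$, with the following property. Let $\Theta\subset[-\alpha_0,\alpha_0]$ be any set of $m$ slopes, let $0<\delta\le1/2$, and let $h\le b\delta^4/m^2$. Then there is $v_0\in\mathcal B$ with $\|Av_0-Au\|\le\delta$ such that every image $v$ with $J_h(v)\le J_h(v_0)$ satisfies*
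$$\|v-u\|_{L^1}\ge b\max\{m^{-6},\ \log^{-4}(m/\delta)\}. \tag{3.2}$$
*In particular, for the data $f=Av_0$, every minimizer of (2.2) satisfies (3.2), for every $\lambda>0$. So does every minimizer of $J_h$ subject to $\|Av-Au\|\le\delta$.*

Together the two theorems give the following.

**Corollary 3.3** (exponential gap). *Assume A1–A4, let $\alpha\le\alpha_0$, and let the grid be fine enough for both theorems.*

*(i) With the views (3.1), the worst-case error under (2.1) is $O(\delta^{1/5})$ for $L_1/L_2$-box. For TV it is at least a constant times $\log^{-4}(1/\delta)$.*

*(ii) With the $n+1$ views $\{j\delta^{1/n}/n:0\le j\le n\}$, the worst-case error of $L_1/L_2$-box tends to zero with $\delta$, while that of TV does not.*

*Example.* Take a regular $4k$-gon with vertices on its horizontal and vertical axes, of value $0.8$ on a background of value $0.2$. For every $k$ it has four tips and $s=5/3$, so A1–A4 hold for large $k$. All its edges are invisible when $\alpha<\tan(\pi/(4k))$.

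The box can also be tight. Place such a polygon, of value $0.3$, inside an elliptical skull with the Shepp–Logan values $0$, $1$ and $0.2$. Then A2 reads $P_1+0.48P_2-0.08P_3>0$, which is true because $P_3\le P_1$.

## 4. Stability analysis of $L_1/L_2$

Throughout this section, $v\in\mathcal B$ and $w=v-u$. We distinguish two kinds of constants. The letters $C,c$ denote positive constants that depend only on $s$, $\min a_i$ and the number of tips. The letters $B,b$ may also depend on $u$, $\kappa$ and the other fixed parameters. No constant depends on $v$ or $h$.

### 4.1. A concave energy

Note that $1\le s<2$. For $t,t'\in[0,1]$, let
$$\varphi(t)=t-\tfrac s2t^2,\qquad D(t,t')=\varphi(|t-t'|),$$
so that $(1-s/2)|t-t'|\le D(t,t')\le|t-t'|$. For a step function $g$, let $\Phi(g)$ be the sum of $D$ over its jumps. Both for images and for $u$,
$$E(v):=T(v)-\tfrac s2Q(v)=\int_0^1\Phi(v(\cdot,y))\,dy+\int_0^1\Phi(v(x,\cdot))\,dx .$$
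Since $F-2sE=(T-sQ)^2/Q$ is nonnegative and vanishes at $u$,
$$2s\,(E(v)-E(u))\le F(v)-F(u). \tag{4.1}$$

The first lemma says that a transition of nearly minimal cost is nearly a single jump. It has no analogue for TV.

**Lemma 4.1** (one jump). *$D$ is a metric on $[0,1]$. Let $t_0=p,t_1,\dots,t_r=q$ lie in $[0,1]$, with $|p-q|\ge\min a_i$. Then there is $k_*$ such that*
$$\sum_{k\ne k_*}|t_k-t_{k-1}|\le C\Big(\sum_kD(t_{k-1},t_k)-D(p,q)\Big).$$

### 4.2. The excess

A *slice* is a horizontal line (row) or vertical line (column) in $\Omega$. We ignore null sets of slices. Choose connected neighborhoods $U_i$ of the curves $\Gamma_i$, with disjoint closures in $\Omega$, on which $u\in\{p_i,q_i\}$. Define
$$\omega=\operatorname{dist}(v,\{p_i,q_i\})\ \text{ on }U_i,\qquad \omega=|w|\ \text{ elsewhere}.$$
Then $\omega\le|w|$.

We cover $\Gamma$, up to finitely many points, by disjoint open rectangles called *column cells*. Each lies in some $U_i$, and its closed top and bottom sides avoid $\Gamma$.

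- Center a *tip cell* at each side tip, inside the neighborhood of A3. The columns on one side of the tip cross $\Gamma$ twice in this cell, and the others do not cross it there. The interval between two such crossings is the *chord*. By A3, its length is at least $2t/\kappa$ at distance $t$ from the tip.
- The rest of $\Gamma$ consists of disjoint compact graphs over the $x$-axis. Cut them into short pieces, not at top tips. Enclose each piece in a rectangle with the same $x$-range, called a *simple cell*.

Define *row cells* in the same way. Choose their tip cells so small that each is compactly contained in a simple column cell.

For a small $\rho>0$, the *margins* of a slice are the two end intervals of length $\rho$ in each cell of its own type that it meets, together with one interval of length $\rho$ next to $\partial\Omega$. Fix $\rho$ so that the margins of a slice are disjoint and at distance at least $\rho$ from $\Gamma$, and so that the column margins avoid the row tip cells.

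In each margin choose an *anchor*, inside a pixel, at which $|w|$ is minimal. The anchors cut the slice into segments $\sigma$. Let $W_\sigma$ be $\Phi(v|_\sigma)$ plus the values of $|w|$ at the anchors bounding $\sigma$. If $\sigma$ contains a chord, on which $u=q$, let $\nu_\sigma$ be the minimum of $|v-q|$ between the two margins. Otherwise let $\nu_\sigma=0$. Put
$$\xi_\sigma=W_\sigma+2\nu_\sigma-\Phi(u|_\sigma),\qquad \xi=\sum_\sigma\xi_\sigma .$$
We write $\xi_{\rm row}(y)$ and $\xi_{\rm col}(x)$ for this *excess* of a slice, and set $X=\int\xi_{\rm row}+\int\xi_{\rm col}$. By construction,
$$X=E(v)-E(u)+2Z_0+2Z_1. \tag{4.2}$$
Here $Z_1$ is the integral of $\sum_\sigma\nu_\sigma$ over all rows and columns, and $Z_0$ is the corresponding integral of the anchor values of $|w|$. The choice of the anchors gives
$$Z_0\le\frac2\rho\int_{\operatorname{dist}(\cdot,\Gamma)\ge\rho}|w|. \tag{4.3}$$

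**Lemma 4.2** (structure of a slice). *Each $\xi_\sigma$ is nonnegative. On each slice,*
$$v=\tilde v+e,\qquad\sup|e|+\operatorname{Var}e\le C\xi,$$
*where $\tilde v$ is obtained from $u$ by moving each jump within the closure of its segment, preserving their order. Moreover $\omega\le|e|$, with equality if $\xi\le c$. In particular, on every column,*
$$\int_0^1\omega(x,y)\,dy\le CX. \tag{4.4}$$

### 4.3. Stability from vertical moments

The data will enter only through finitely many moments of each column:
$$w_j(x)=\int_0^1w(x,y)y^j\,dy,\qquad\mu_d(x)=\sum_{j=0}^d|w_j(x)|,\qquad\mu=\|\mu_d\|_{L^2}.$$
Let $\Pi(x,y)=\prod_k(y-y_k)$, where the $y_k$ are the points at which column $x$ crosses $\Gamma$. Their number is at most some $K=K(u)$.

**Lemma 4.3** (moment bounds). *For $\epsilon>0$ and $\chi\in C^\infty[0,1]$, there are $d$ and $B$ such that, on every column,*

*(a) $\int|\Pi||w|\,dy\le4\int\omega\,dy+B\mu_d(x)$;*

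*(b) $|\int\chi w\,dy|\le\epsilon\int\omega\,dy+B\mu_d(x)$;*

*(c) $\int\omega\,dy\le\epsilon\,\xi_{\rm col}(x)+B\mu_d(x)$;*

*(d) $\int|w|\,dy\le\epsilon\operatorname{Var}w(x,\cdot)+B\mu_d(x)$.*

The term $2Z_1$ in (4.2) measures what $v$ can save by removing the tips. The key estimate shows that the excess outweighs this saving.

**Lemma 4.4** (tip estimate). *If $\kappa\le c$, there are $H_0>0$, $d$ and $B$ with the following property. Whenever $H>0$ and $X+B\mu^{2/3}\le H\le H_0$, the segments $\sigma$ lying in any one tip cell satisfy*
$$(2+c_1)\int\nu_\sigma\le\int\xi_\sigma+C\sqrt\kappa\,H,\qquad c_1=\tfrac12\min a_i^2.$$
*The integrals are over the slices through that cell.*

Both lemmas remain true when $d$ is increased.

**Theorem 4.5** (stability from moments). *Under A1–A3, there are $d\ge1$ and $B$ such that, for all $h$ and all $v\in\mathcal B$,*
$$\|v-u\|_{L^1}\le B\Big((E(v)-E(u))_++\mu^{2/3}\Big)^{9/20}.$$

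*Proof.* Denote the quantity in the large parentheses by $\epsilon_*$. Since $\|w\|_{L^1}\le1$, we may assume that $\epsilon_*$ is below any fixed threshold. In particular, $T(v)\le E(v)/(1-s/2)$ is bounded.

We first show that $X$ is small. Each $\nu_\sigma$ is at most $1$, and at most the mean of $|w|$ over its chord. Treating the slices within distance $t$ of a tip separately, we get $Z_1\le C(t+\|w\|_{L^1}/t)$ for all $t>0$. Hence (4.2) and (4.3) give
$$X\le\epsilon_*+B\|w\|_{L^1}^{1/2}.$$
By Lemma 4.3(d), we can take $d$ large and then $\epsilon_*$ small so that $X+B\mu^{2/3}<H_0$.

Summing Lemma 4.4 over the tips now gives
$$2Z_1\le\frac{2X}{2+c_1}+C\sqrt\kappa\,(X+B\mu^{2/3}).$$
We fix $\kappa$ so that Lemma 4.4 applies and $C\sqrt\kappa\le c_1/(4(2+c_1))$ in this inequality. Since $|\Pi|\ge\rho^K$ on the set in (4.3), Lemma 4.3(a),(c) give, after increasing $d$,
$$2Z_0\le\frac{c_1X}{4(2+c_1)}+B\mu .$$
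Inserting both bounds in (4.2), we obtain $X\le B\epsilon_*$. By Lemma 4.3(a) and (4.4), it follows that $\int_\Omega|\Pi||w|\le B\epsilon_*$.

Crossings in different cells are at least $\rho$ apart, and a chord is longer than its distance from the tip. So on a column with crossings,
$$|\Pi(x,y)|\ge b\,r(x)\min_k|y-y_k|,$$
where $r(x)$ is the distance from $x$ to the abscissae of the side tips. Thus $|\Pi|^{-9/11}$ is integrable. Hölder's inequality and $|w|\le1$ yield
$$\int|w|\le\Big(\int|\Pi||w|\Big)^{9/20}\Big(\int|\Pi|^{-9/11}\Big)^{11/20}\le B\epsilon_*^{9/20}.\qquad\square$$

### 4.4. Proof of Theorem 3.1

We may assume that $\delta$ is small. Indeed, otherwise both bounds hold with a large $B$.

The rows and columns through the pixel centers cross $\Gamma_i$ in $P_i/h+O(1)$ points. By A3, only $O(1)$ of these crossings are within $h$ of another one on the same slice. Hence $F(u_h)=F(u)+O(h)$. Also $\|u_h-u\|_{L^1}\le Bh$, so $\|A(u_h-u)\|^2\le Bmh\le B\delta^2$. The hypothesis on $v$ therefore implies
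$$\sqrt{F(v)}+\delta^{-3/2}\|Av-f\|^2\le\sqrt{F(u)}+B\sqrt\delta .$$
With (4.1), this gives
$$T(v)\le B,\qquad E(v)-E(u)\le B\sqrt\delta,\qquad\|Aw\|\le B\delta^{3/4}.$$
Since $\|R_\tau w-A_\tau w\|_{L^2}\le\sqrt h\operatorname{Var}(R_\tau w)\le B\sqrt h$, we also have
$$\|R_\tau w\|_{L^2}\le B\delta^{3/4}\qquad(\tau\in\Theta). \tag{4.5}$$

It remains to bound $\mu$. Take $d$ from Theorem 4.5 and set $n=18d$. Let $\hat w(\zeta,y)$ be the Fourier transform of $w$ in $x$. For fixed $\zeta$, put $G(r)=\int\hat w(\zeta,y)e^{iry}dy$. Then
$$\widehat{R_\tau w}(\zeta)=G(\tau\zeta),\qquad G^{(j)}(0)=i^j\hat w_j(\zeta),\qquad|G^{(n+1)}|\le\Psi(\zeta):=\int|\hat w(\zeta,y)|\,dy,$$
and $\|\Psi\|_{L^2}\le\sqrt{2\pi}$.

Suppose that $\tau_0,\dots,\tau_n$ resolve a scale $\theta$, and put $t=\theta|\zeta|$. Apply Lagrange interpolation at the nodes $\tau_k\zeta$ to the Taylor polynomial of $G$ of degree $n$. This gives
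$$|\hat w_j(\zeta)|\le Bt^{-j}\Big(\sum_k|\widehat{R_{\tau_k}w}(\zeta)|+t^{n+1}\Psi(\zeta)\Big),\qquad j\le d. \tag{4.6}$$

As $w_j$ is supported in $[0,1]$, at most a fraction $1/\pi$ of $\|\hat w_j\|_{L^2}^2$ lies in $|\zeta|\le1$. As $w_j$ has bounded variation, $|\hat w_j(\zeta)|\le B/|\zeta|$. Hence, for every $\Xi\ge1$,
$$\|w_j\|_{L^2}\le B\|\hat w_j\|_{L^2(1\le|\zeta|\le\Xi)}+B\Xi^{-1/2}. \tag{4.7}$$

For (i), take $\Xi=\delta^{-4/3}$ and $t_0=\delta^{1/(24d)}$. On each band $2^l\le|\zeta|<2^{l+1}$ with $1\le2^l\le\Xi$, use the scale $\theta=2^{-l}t_0\in[\delta^2,\alpha]$. By (4.5) and (4.6), the band contributes at most
$$Bt_0^{-d}(\delta^{3/4}+t_0^{n+1})\le B\delta^{17/24}.$$
There are $O(\log(1/\delta))$ bands, so $\mu\le B\delta^{2/3}$. Theorem 4.5 gives $\|w\|_{L^1}\le B\delta^{1/5}$.

For (ii), take $\Xi=\theta^{-2/3}$, so that $\theta\le t\le\theta^{1/3}$. Then (4.5)–(4.7) give
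$$\mu\le B(\theta^{-d}\delta^{3/4}+\theta^{1/3})\le B\theta^{1/3}.$$
Theorem 4.5 gives $\|w\|_{L^1}\le B\theta^{1/10}$. $\square$

## 5. Instability of total variation

In this section, $B$ and $b$ depend only on $u$ and $\psi$. Place the corner of A4 at the origin. After a reflection if necessary, $u=p+(q-p)\mathbf 1_\Lambda$ near the origin, where
$$\Lambda=\{x>0,\ k_1x<y<k_2x\}.$$
For $g\in BV(\mathbb R^2)$, define
$$\mathcal J(g)=\int_{\mathbb R^2}\big(\psi(D\mathbf 1_\Lambda+Dg)-\psi(D\mathbf 1_\Lambda)\big).$$
This functional is convex and vanishes at $0$. It is Lipschitz with respect to $|Dg|(\mathbb R^2)$, and $\mathcal J(g(\cdot/t))=t\mathcal J(g)$. We write $\langle r\rangle=\sqrt{1+r^2}$.

**Lemma 5.1** (invisible descent direction). *There are $\alpha_0\in(0,1]$ and a bounded $g\in BV(\mathbb R^2)$ such that $\mathcal J(g)<0$ and $\hat g(\zeta)=0$ for $|\zeta_2|\le2\alpha_0\langle\zeta_1\rangle$. Outside a ball, $g$ is smooth and $|g(z)|+|\nabla g(z)|\le Be^{-b\sqrt{|z|}}$.*

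*Proof of Theorem 3.2.* **Step 1: localization.** Write $\|g\|_*=\sup|g|+|Dg|(\mathbb R^2)$. For $|\tau|\le\alpha_0$, we have $|\tau\zeta_1+\zeta_2|\ge\alpha_0$ on the support of $\hat g$. In particular, $R_\tau g=0$. Let $g_R$ be a smooth truncation of $g$ at a large radius $R$. Then
$$\|g-g_R\|_*+\sup|R_\tau g_R|\le Be^{-b\sqrt R}. \tag{5.1}$$

We can also make $m$ given projections vanish exactly. Fix a smooth probability density $k$, supported in $[-1,1]$, with $\|k^{(j)}\|_{L^1}\le B^{j+1}(j!)^2$. Put $L=R/m$ and
$$S_\tau g(z)=\int g(z-Lr(\tau,1))\,k(r)\,dr .$$
These operators commute, do not increase $\|\cdot\|_*$, and satisfy $R_\tau S_\tau=R_\tau$.

Choose $\vartheta\in L^1(\mathbb R)$ with $\hat\vartheta(r)=1/(ir)$ for $|r|\ge\alpha_0$. Convolving $g$ with $\vartheta$ along $(\tau,1)$ and then differentiating in that direction returns $g$. Doing this $j$ times and moving the derivatives onto $k$, we get $\|S_\tau g\|_*\le B^{j+1}(j!)^2L^{-j}$. Optimizing $j$ and using (5.1) gives $\|S_\tau g_R\|_*\le Be^{-b\sqrt L}$.

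The function $\tilde g_R=\prod_{\tau\in\Theta}(I-S_\tau)g_R$ is supported in a ball of radius $BR$. It satisfies $R_\tau\tilde g_R=0$ for all $\tau\in\Theta$, and
$$\|\tilde g_R-g_R\|_*\le B2^me^{-b\sqrt{R/m}} .$$

Now take $R=B_0\min\{m^3,\log^2(m/\delta)\}$ with $B_0$ large. Let $g'=\tilde g_R$ if the first term is the minimum, and $g'=g_R$ otherwise. In both cases $\|g'\|_*\le B$ and $\mathcal J(g')\le\mathcal J(g)/2$. Set
$$u^*=u+\epsilon(q-p)\,g'(\cdot/t),\qquad t=b/R.$$
We choose $b$ so that the perturbation is supported where $u=p+(q-p)\mathbf 1_\Lambda$. We choose a fixed $\epsilon\in(0,1]$ so that $0\le u^*\le1$. By convexity, scaling and (5.1),
$$J(u^*)\le J(u)-b/R,\qquad\|A(u^*-u)\|\le\delta/2 .$$

**Step 2: discretization.** Extend $u^*$ by its constant boundary value and mollify it at scale $\sqrt h$, obtaining $U$. Let $v_0\in\mathcal B$ consist of the pixel averages of $U$. The inequalities of Jensen and Poincaré give
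$$J_h(v_0)\le J(U)+Bh\|D^2U\|_{L^1}\le J(u^*)+B\sqrt h .$$
Moreover $\|v_0-u^*\|_{L^1}\le B\sqrt h$, so $\|A(v_0-u^*)\|^2\le Bm\sqrt h$. If $h$ is at most a small multiple of $\delta^4/m^2$, it follows that
$$\|Av_0-Au\|\le\delta,\qquad J_h(v_0)\le J(u)-b/R. \tag{5.2}$$

**Step 3: a smaller TV forces an error.** For small $\eta>0$, take a smooth partition of unity at scale $\eta$. To each of its functions whose support meets $\Gamma$, attach a vector of the dual unit ball of $\psi$ that is norming for the direction of $Du$ at one point of that support. Attach $0$ to the other functions.

The resulting vector field $\mathbf z$ takes values in the dual unit ball and has Lipschitz constant at most $B/\eta$. Outside a $B\eta$-neighborhood of the endpoints of the $C^2$ arcs, the normal varies by at most $B\eta$ on each support. Hence $\int\mathbf z\cdot Du\ge J(u)-B\eta$.

If $J_h(v)\le J_h(v_0)$, then $T(v)\le B$, and so
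$$J_h(v)\ge\int\mathbf z\cdot Dv-\frac{Bh}\eta\ge J(u)-B\eta-\frac B\eta\big(\|v-u\|_{L^1}+h\big).$$
Take $\eta$ to be a small multiple of $1/R$ and use (5.2). This gives $\|v-u\|_{L^1}+h\ge b/R^2$. Our bound on $h$ allows us to absorb $h$, and (3.2) follows. $\square$

## 6. Conclusions and future works

We have shown that the $L_1/L_2$-box model recovers invisible edges at a Hölder rate from very few views, on objects for which TV attains at best a logarithmic rate. Neither the choice of views within the narrow range nor the choice of parameter closes this gap.

The results are asymptotic and concern worst-case noise. We have not optimized the exponents or the constants $\kappa$ and $\alpha_0$. Theorem 3.2 uses a corner, and makes no claim about TV on smooth objects. Theorem 3.1 applies to every image whose objective value is essentially no larger than that of the truth, but we do not prove that the algorithm of [18] finds one. That question, together with crossing edges and fan-beam geometry, is left for future work.

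## Appendix A. Proofs

### A.1. Proof of Lemma 4.1

Let $p,t,t'\in[0,1]$, and put $r_1=|t-p|$ and $r_2=|t-t'|$. The defect $D(p,t)+D(t,t')-D(p,t')$ equals $sr_1r_2$ if $t$ lies between $p$ and $t'$. Otherwise it equals $2\min\{r_1,r_2\}-sr_1r_2$. In both cases,
$$D(p,t)+D(t,t')-D(p,t')\ge(2-s)|t-p|\,|t-t'|. \tag{A.1}$$
Thus $D$ is a metric.

Put $\Delta_k=t_k-t_{k-1}$, $\ell_k=|t_{k-1}-p|+|t_k-q|$ and $\xi=\sum D(t_{k-1},t_k)-D(p,q)$. Summing (A.1) along the chain, once from each end, gives
$$(2-s)\sum_k\ell_k|\Delta_k|\le2\xi .$$
Since $|\Delta_k-(q-p)|\le\ell_k$, we have $\max\{\ell_k,|\Delta_k|\}\ge|q-p|/2$. Hence $\sum_k\min\{\ell_k,|\Delta_k|\}\le C\xi$.

Let $N$ be the number of indices with $\ell_k<|\Delta_k|$. From $\sum\Delta_k=q-p$ we get $|N-1|\le C\xi$. If $N=0$, any $k_*$ works. Otherwise take $k_*$ among these $N$ indices. The remaining steps then have total size at most $C\xi+N-1\le C\xi$. $\square$

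### A.2. Proof of Lemma 4.2

If $\sigma$ has no crossing, put $\tilde v=u$ there. Then $\sup|e|+\operatorname{Var}e\le CW_\sigma=C\xi_\sigma$.

If $\sigma$ has one crossing, from $p$ to $q$, consider the chain consisting of $p$, the successive values of $v$ on $\sigma$, and $q$. Its $D$-length is at most $W_\sigma$, so $\xi_\sigma\ge0$. Let $\tilde v$ jump at the step $k_*$ of Lemma 4.1. Then $\sup|e|+\operatorname{Var}e\le3\sum_{k\ne k_*}|\Delta_k|\le C\xi_\sigma$.

If $\sigma$ has two crossings, form the chain from $p$ to $p$ in the same way, and insert an excursion to $q$ at a point where $|v-q|=\nu_\sigma$. This adds at most $2\nu_\sigma$ to its length. Apply the preceding argument to both halves.

Summing over $\sigma$ gives the bound on $e$. The function $\tilde v$ takes values in $\{p_i,q_i\}$ on $U_i$ and equals $u$ elsewhere. So $\omega\le|e|$, with equality when $\sup|e|\le\frac12\min a_i$. On rows this gives $\omega(x,y)\le C\xi_{\rm row}(y)$, which proves (4.4). $\square$

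### A.3. Proof of Lemma 4.3

(a) Write $w=g+e'$ with $|e'|=\omega$. Here $u+g$ is a nearest point of $\{p_i,q_i\}$ to $v$ on $U_i$, and $g=0$ elsewhere. On $U_i$, the function $g$ is nonnegative on one side of $\Gamma_i$ and nonpositive on the other.

The sign of $\Pi(x,y)$ is determined by the parity of the number of curves enclosing $(x,y)$. Hence $\varsigma_i\Pi g\ge0$ on $U_i$, for fixed signs $\varsigma_i$. Choose a polynomial $P(x,y)$ with $|P|\le3/2$ on $\Omega$ and $\varsigma_iP\ge1/2$ on each $U_i$. Since $|\Pi|\le1$,
$$\int|\Pi||g|\,dy\le2\int\Pi Pg\,dy\le2\Big|\int\Pi Pw\,dy\Big|+3\int\omega\,dy .$$
As a polynomial in $y$, $\Pi P$ has bounded degree and bounded coefficients. This proves (a).

(b) Choose a polynomial $P_0$ with $\|\chi-P_0\|_{C^K}\le\epsilon/4$. Let $P_1$ be the Lagrange interpolant of $\chi-P_0$ at the crossings of the column, with $P_1=0$ if there are none. Newton's formula bounds the coefficients of $P_1$ uniformly in $x$. The remainder formula gives $|\chi-P_0-P_1|\le\epsilon|\Pi|/4$. Now apply (a).

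(c) Divide $[0,1]$ into $N$ equal intervals $I_k$. Choose smooth probability densities $\chi_k$ supported in them. At most $2K$ intervals contain a jump of $u$ or $\tilde v$ in their interior, and on these we use $\omega\le C\xi_{\rm col}$. On each other interval $w-e$ is constant, so
$$\omega\le|w|\le\operatorname{Var}(e;I_k)+\Big|\int\chi_kw\,dy\Big| .$$
Therefore
$$\int\omega\,dy\le\frac{C(2K+1)}N\,\xi_{\rm col}+\max_k\Big|\int\chi_kw\,dy\Big| .$$
Take $N$ large, and apply (b) to each $\chi_k$ with $1/2$ in place of $\epsilon$.

(d) In the same way, $\int|w|\,dy\le N^{-1}\operatorname{Var}w+\max_k|\int\chi_kw\,dy|$. Approximate each $\chi_k$ uniformly within $1/2$ by a polynomial. $\square$

### A.4. Proof of Lemma 4.4

For each tip we will fix a cutoff $\chi(y)$ with values in $[0,1]$. By Lemma 4.3(b) and (4.4), all these cutoffs satisfy $|\int\chi w\,dy|\le C\kappa X+B_1\mu_d(x)$. Let
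$$\mathcal N=\{x:\ B_1\mu_d(x)>\kappa H\},\qquad B=B_1^{2/3}/\kappa .$$
Since $H\ge B\mu^{2/3}$, Chebyshev's inequality gives
$$|\mathcal N|\le\kappa H,\qquad\Big|\int\chi w\,dy\Big|\le C\kappa H\quad(x\notin\mathcal N). \tag{A.2}$$
We now use coordinates centered at the tip. Let $q$ be the value of $u$ on the chords, let $p$ be the other value in the cell, and let $a=|q-p|$.

**Side tips.** Say that the chords lie in $x>0$. Choose $\chi$ supported between the margins and equal to $1$ on all chords. Let
$$V_x=\{y\in\operatorname{supp}\chi:\ |v(x,y)-q|=\omega(x,y)\}.$$
On the support of $\chi$ we have $|v-p|\le a\mathbf 1_{V_x}+\omega$, while $|\int\chi(u-p)\,dy|\ge2ax/\kappa$. Thus (4.4) and (A.2) give $a|V_x|\ge2ax/\kappa-CH$ for $x\notin\mathcal N$. It follows that $|V_x|\ge x/\kappa$, except on a set of columns of measure at most $C\kappa H$.

For $y\in V_x$ we have $\nu_\sigma(x)\le\omega(x,y)\le C\xi_{\rm row}(y)$. So a nonexceptional column with $\nu_\sigma(x)>t$ satisfies $x\le\kappa|\{C\xi_{\rm row}>t\}|$. Integrating in $t$, we obtain
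$$\int\nu_\sigma\le C\kappa H+C\kappa X\le C\kappa H,$$
which proves the claim for side tips.

**Top tips.** Say that the chords lie in $y<0$, and let the rows of the cell be $|y|<l$. The columns with $|x|\le l/(2\kappa)$ pass between the margins of this cell, and on them $-l/2\le\gamma(x)\le0$. Choose $\chi$ supported in $(-l,l)$ and equal to $1$ on $[-3l/4,3l/4]$.

Call such a column *regular* if $x\notin\mathcal N$ and $\xi_{\rm col}(x)\le c$, so that $|e|=\omega$ on it. In the simple column cell containing our cell, $\tilde v$ jumps from $q$ to $p$ at some height $\tilde\gamma(x)$. Hence
$$\int\chi w\,dy=(q-p)\int_{\gamma(x)}^{\tilde\gamma(x)}\chi\,dy+\int\chi e\,dy .$$
On a regular column, the first integral on the right is at most $CH$ in modulus, by (4.4) and (A.2). Choose $H_0$ so small that this is less than $l/4$. Then $\chi=1$ between $\gamma(x)$ and $\tilde\gamma(x)$, and
$$a|\tilde\gamma(x)-\gamma(x)|\le\int_{-l}^l|e|\,dy+C\kappa H\le aC_1H, \tag{A.3}$$
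where $C_1\ge1$ is a constant of the first kind.

We next select one column. For small $H_0$, the interval $|x|\le H/\sqrt\kappa$ lies in $|x|\le l/(2\kappa)$. The set $\{\xi_{\rm col}>\sqrt\kappa\}$ has measure at most $H/\sqrt\kappa$, and $|\mathcal N|\le\kappa H$. So for small $\kappa$ there is a regular column $x_0$ with
$$|x_0|\le H/\sqrt\kappa,\qquad\xi_{\rm col}(x_0)\le\sqrt\kappa .$$
Write $e_0(y)$ for its remainder $e$, and put $y_0=\tilde\gamma(x_0)$ and $\eta=\int_{-l}^l|e_0|\,dy$. Since $|\gamma(x_0)|\le\sqrt\kappa H$, we have
$$|e_0|\le C\sqrt\kappa,\qquad\eta\le CH,\qquad a|y_0|\le\eta+C\sqrt\kappa H. \tag{A.4}$$
On the rows below $y_0$ we have $\nu_\sigma\le|e_0|$, and on the rows above $0$ we have $\nu_\sigma=0$. Therefore
$$\int\nu_\sigma\le\eta+|y_0|\le\frac{2\eta}a+C\sqrt\kappa H. \tag{A.5}$$

We now bound $W_\sigma$ from below by the triangle inequality for $D$. On a row with $y>y_0$, the chain $p,\ v(x_0,y),\ p$ gives
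$$W_\sigma\ge2\varphi(|e_0(y)|). \tag{A.6}$$
On a row with $y<y_0$, we pass through three points $x_-\le x_0\le x_+$ and get
$$W_\sigma\ge2\varphi(a)+2\varphi(|e_0(y)|)-2\Delta(y),\qquad\Delta(y)=\sum_\pm|v(x_\pm,y)-q|. \tag{A.7}$$

If $-2C_1H\le y<y_0$, take $x_\pm=x_0$. By (A.4), these rows contribute at most $C\sqrt\kappa H$ to $\int\Delta$.

If $y<-2C_1H$, choose $x_\pm$ to minimize $|v(\cdot,y)-q|$ over $\pm[\,|y|/(4\kappa),\,|y|/(2\kappa)]$. These intervals lie on either side of $x_0$, because $\kappa\le1/4$. On a regular column in them, (A.3) gives $\tilde\gamma(x)\ge-|y|/2-C_1H>y$, so $|v-q|=|e|$ at height $y$. Since always $|v-q|\le1$, every column in these intervals satisfies
$$|v(x,y)-q|\le\beta(x):=C\xi_{\rm col}(x)+\mathbf 1_{\mathcal N}(x).$$
We bound each minimum by the mean of $\beta$ and apply Fubini's theorem. These rows then contribute at most $4\kappa\log2\int\beta\le C\kappa H$. Altogether, $\int\Delta\le C\sqrt\kappa H$.

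By (A.4), $\int_{-l}^l\varphi(|e_0|)\,dy\ge\eta-C\sqrt\kappa H$. Also, $\Phi(u|_\sigma)$ equals $2\varphi(a)$ for $y<0$ and $0$ for $y>0$. Integrating (A.6) and (A.7) and using (A.4), we obtain
$$\begin{aligned}\int\xi_\sigma-2\int\nu_\sigma&\ge2\varphi(a)y_0+2\eta-C\sqrt\kappa H\\&\ge2\Big(1-\frac{\varphi(a)}a\Big)\eta-C\sqrt\kappa H=sa\eta-C\sqrt\kappa H.\end{aligned}$$
Together with (A.5) and $s\ge1$, this proves the lemma. $\square$

### A.5. Proof of Lemma 5.1

**A descent direction with zero column sums.** Let $O$ be the origin, $A_j=(1,k_j)$ and $O'=(A_1+A_2)/4$. Let $\Lambda_1$ be obtained from $\Lambda$ by replacing the boundary path $A_1OA_2$ with $A_1O'A_2$.

The gradients of $\psi$ at the two normals differ. Hence the segment $A_1A_2$ has strictly smaller $\psi$-perimeter than the path $A_1OA_2$. The perimeter of such a path is convex in its middle vertex, and $O'$ is halfway between $O$ and the midpoint of $A_1A_2$. Therefore $\mathcal J(\mathbf 1_{\Lambda_1}-\mathbf 1_\Lambda)<0$.

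The columns of $\Lambda_1$ are shorter than those of $\Lambda$ by $\ell(x)=(k_2-k_1)(\min\{x,1-x\})_+$. For small $\beta>0$, let $\Lambda_2$ be obtained by pushing both edges of $\Lambda$ vertically outward by $\beta\ell(x)/(2-2\beta)$. Each edge is tilted by opposite amounts on $(0,\frac12)$ and $(\frac12,1)$. So the differentiability of $\psi$ gives $\mathcal J(\mathbf 1_{\Lambda_2}-\mathbf 1_\Lambda)=o(\beta)$. By convexity, for small $\beta$ the function
$$g_0=\beta\mathbf 1_{\Lambda_1}+(1-\beta)\mathbf 1_{\Lambda_2}-\mathbf 1_\Lambda$$
satisfies $\mathcal J(g_0)<0$. By construction, $\int g_0\,dy=0$ on every column.

**Removing the vertices.** The function $g_0$ is a linear combination of indicators of four triangles with a vertex at $O$. Average its dilations $g_0(\cdot/r)$ against a smooth probability density supported in $[1,2]$. Each triangle indicator becomes a smooth function times the indicator of a sector.

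Then multiply by a smooth function of $x/\epsilon$ that vanishes for $x\le\epsilon$ and equals $1$ for $x\ge2\epsilon$. This changes $\mathcal J$ by $O(\epsilon)$. For small $\epsilon$ we obtain a function $g_1$ with $\mathcal J(g_1)<0$ and $\hat g_1(\zeta_1,0)=0$. It is a finite sum of terms $\phi\,\mathbf 1_{\{y>kx\}}$ with $\phi\in C_c^\infty(\mathbb R^2)$.

For each term, integrate by parts five times in the direction $(1,k)$. For all small $\alpha$ and all multi-indices $\mathbf j$, this gives
$$|\partial^{\mathbf j}\hat g_1(\zeta)|\le B^{|\mathbf j|+1}\langle\zeta_1\rangle^{-5}\qquad\text{for }|\zeta_2|\le3\alpha\langle\zeta_1\rangle. \tag{A.8}$$

**Removing the visible part.** Fix an even cutoff $\chi$, equal to $1$ on $[-2,2]$ and supported in $[-3,3]$, with $|\chi^{(j)}|\le B^{j+1}(j!)^2$. Define $G_\alpha$ by
$$\hat G_\alpha(\zeta)=\chi(\zeta_2/\langle\zeta_1\rangle)\,\hat g_1(\zeta_1,\alpha\zeta_2).$$
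The function $\zeta_2/\langle\zeta_1\rangle$ is holomorphic and bounded on a complex neighborhood of fixed width of the set $|\zeta_2|\le3\langle\zeta_1\rangle$. With (A.8), this gives
$$|\partial^{\mathbf j}\hat G_\alpha(\zeta)|\le B^{|\mathbf j|+1}(|\mathbf j|!)^2(1+|\zeta|)^{-5},$$
uniformly for small $\alpha$. Fourier inversion and optimization in $|\mathbf j|$ yield $|G_\alpha(z)|+|\nabla G_\alpha(z)|\le Be^{-b\sqrt{|z|}}$.

Since $\hat g_1(\zeta_1,0)=0$, we have $\hat G_\alpha\to0$ pointwise as $\alpha\to0$. By dominated convergence, first in frequency and then in space, $\|\nabla G_\alpha\|_{L^1}\to0$.

Finally, put $V_\alpha(x,y)=\alpha G_\alpha(x,\alpha y)$. Then $\|\nabla V_\alpha\|_{L^1}\le\|\nabla G_\alpha\|_{L^1}$, and $\hat V_\alpha=\hat g_1$ on $|\zeta_2|\le2\alpha\langle\zeta_1\rangle$. For a sufficiently small $\alpha_0$, the function $g=g_1-V_{\alpha_0}$ has all the required properties. $\square$
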